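# A short proof of the O(k) bound for online class constrained bin covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online class constrained bin covering, colored items of unit size arrive one at a time and must be placed in bins. A bin is covered once it holds at least $B$ items of at least $k$ distinct colors. Epstein, Imreh and Levin proved that this problem has a deterministic $O(k)$-competitive algorithm, with an additive constant of $O(k)$. We give a short proof of this result by means of a simpler algorithm. For all $B\ge k\ge 1$, it covers at least $\lfloor \mathrm{OPT}/(k+1)\rfloor$ bins, where $\mathrm{OPT}$ is the offline optimum.

## 1 Introduction

Picture a food bank that receives donated cans one at a time and puts each of them straight into a parcel. A parcel may be handed out only if it is large enough and varied enough: it needs $B$ cans, and $k$ different products among them. The food bank wants to hand out as many parcels as possible, and it does not know which donations will come next.

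This is the online *class constrained bin covering problem* with unit sized items (CCBC). Integers $B\ge k\ge 1$ are known in advance. A sequence of $n$ colored items arrives, and each item must be placed irrevocably in one of the bins $1,2,\ldots$ before the next item is seen. Call a bin *covered* if its items number at least $B$ and show at least $k$ colors. The objective is to cover as many bins as possible.

We write $\mathcal A$ both for an algorithm and for the number of bins that it covers, and $\mathrm{OPT}$ for the largest number of bins that can be covered offline. The algorithm is *$R$-competitive with additive constant $c$* if every input satisfies $\mathrm{OPT}\le R\cdot\mathcal A+c$. Its *competitive ratio* is the infimum of the values $R$ for which such a $c$ exists.

**Related work.** The problem is due to Epstein, Imreh and Levin [2]. They solved the offline version in polynomial time and proved an $\Omega(\log k)$ lower bound for the online version. Their main result (Theorem 5 there) is a deterministic $O(k)$-competitive algorithm with additive constant $O(k)$. We know of no other proof of this result.

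Their algorithm, Color&Size (CnS), first divides the items into color items and size items. The division uses two congruences, one on the index of an item's color and one on the item's position within that color, with a modulus $p$ of order $\sqrt k$. The color items are then packed by First fit, and the size items are packed $B$ to a bin. Most of the analysis consists of three combinatorial estimates (Claims 2 and 4 there). These show that the division is balanced in both directions, and that enough color items survive the deletion of up to $k-1$ colors. The resulting ratio is $\max\{2p^2-2p+1,\,k(p-1)/(p-2)\}$. For $B<2k$ they use a separate algorithm of ratio $B$.

Fischer and Röglin [4] later studied class constrained packing and covering in probabilistic input models. Chandrasekaran, Chekuri and Zhu [1] gave a randomized $O(\log^2 r)$-competitive algorithm for packing disjoint bases of a polymatroid of rank $r$. CCBC fits that framework with $r=B+k$, but the resulting guarantee needs randomization and depends on $B$.

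We retain two ideas from [2]. One is to meet the color requirement and the size requirement with separate items. The other is the nesting property of First fit, together with the bound on $\mathrm{OPT}$ that it implies (Lemma 1 and Claim 1 below). Collecting items into sets of $k$ distinct colors is also the device of Misra and Gries [5] for finding frequent elements. Bounding a block of a sorted list by its first member is familiar from linear grouping [3]. Our proofs use none of the cited results.

**Paper outline.** In Section 2 we give a deterministic algorithm that is $(k+1)$-competitive with additive constant $k$, for all $B\ge k\ge1$. The new step is to reverse the order of the two stages of CnS. We run First fit on *all* the items, and divide the groups that it creates rather than the items. These groups are automatically sorted by size, so the balance of the division is immediate. The three estimates, the tuning of $p$ and the separate algorithm for small $B$ are no longer needed. Section 3 contains concluding remarks. The Appendix, on which Section 2 does not rely, reproves the bound for CnS itself.

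## 2 The online problem

### 2.1 Grouping by First fit

We maintain sets of items $G_1,G_2,\ldots$, called *groups*, all initially empty. They serve only as bookkeeping and are not the bins. A group is *full* if it has $k$ items. An arriving item joins the first group that is not full and has no item of its color. Thus the items of a group have distinct colors. All statements below refer to the groups at the end of the input.

**Lemma 1** *If $G_i$ is not full, then every color that appears in a later group appears in $G_i$. Moreover, $|G_1|\ge|G_2|\ge\cdots$.*

**Proof** If $G_i$ is not full at the end, it was never full. So an item can have skipped $G_i$ only because its color was already there. This proves the first statement. Since the colors within a group are distinct, it also gives $|G_{i+1}|\le|G_i|$ when $G_i$ is not full. When $G_i$ is full, $|G_{i+1}|\le k=|G_i|$. □

The full groups are therefore $G_1,\ldots,G_m$ for some $m\ge0$.

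**Claim 1** $\mathrm{OPT}\le km$.

**Proof** By Lemma 1, the items outside the full groups use only the colors of $G_{m+1}$, of which there are at most $k-1$. So in any packing, each covered bin contains one of the $km$ items of the full groups. □

### 2.2 Algorithm Group&Split (GnS)

Cut the sequence $G_1,G_2,\ldots$ into *blocks* of $k+1$ consecutive groups. The first group of each block is a *size group*, and the other $k$ are *color groups*. Number the color groups $1,2,\ldots$ from left to right. These roles and numbers are fixed before the input starts.

When an item arrives, GnS determines its group and packs it at once:

- An item of the $b$-th color group goes to bin $b$.
- An item of a size group, called a *size item*, goes to the first bin that has fewer than $B$ size items.

Let $t=\lfloor \mathrm{OPT}/(k+1)\rfloor$.

**Claim 2** *Bins $1,\ldots,t$ are covered.*

**Proof** By Claim 1, the number of color groups among the full groups $G_1,\ldots,G_m$ is
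$$
m-\left\lceil\frac{m}{k+1}\right\rceil=\left\lfloor\frac{km}{k+1}\right\rfloor\ge t .
$$
So each of the first $t$ bins receives a full group, and with it $k$ colors.

By Lemma 1, each size group is a largest group of its block, so it holds at least a $\frac1{k+1}$ fraction of the items of the block. An optimal solution uses at least $B\cdot\mathrm{OPT}$ items, so the number of size items is at least
$$
\frac{n}{k+1}\ge\frac{B\cdot\mathrm{OPT}}{k+1}\ge Bt .
$$
Thus each of the first $t$ bins also receives $B$ size items. □

Since $\mathrm{OPT}\le(k+1)t+k$, the proof of the main result is complete.

**Theorem 1** *For all integers $B\ge k\ge1$ and every sequence of unit sized items, the deterministic online algorithm GnS satisfies*
$$
\mathrm{OPT}\le(k+1)\cdot\mathrm{GnS}+k .
$$
*In particular, it is $O(k)$-competitive with an additive constant of $O(k)$.*

In explicit form, the algorithm reads as follows.

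**Algorithm GnS**

1. Start with empty groups and a counter $s=0$.
2. For each arriving item:
   - (a) Add it to the first group $G_i$ that has fewer than $k$ items and no item of its color.
   - (b) If $i\equiv1\pmod{k+1}$, increase $s$ by one and pack the item into bin $\lceil s/B\rceil$.
   - (c) Otherwise, pack it into bin $i-\lceil i/(k+1)\rceil$.

**Remark 1** *For all $B\ge k\ge2$, the competitive ratio of GnS is exactly $k+1$.*

**Proof** For a positive integer $N$, present $M=k(k+1)N$ items of distinct colors, followed by $BM$ items of each of $k-1$ new colors. One item of the first part and $B$ items of each new color cover a bin, so $\mathrm{OPT}\ge M$. The first part fills exactly $N$ blocks, and GnS packs all of it into bins $1,\ldots,kN$. Every other bin receives at most $k-1$ colors, so $\mathrm{GnS}\le kN=M/(k+1)$. As $N$ is arbitrary, this matches Theorem 1. □

## 3 Concluding remarks

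Theorem 1 gives the main result of [2] with one algorithm for all $B$ and $k$. Its ratio $k+1$ is smaller than the bound proved there for CnS. The ratio $B$ of their First fit variant is better only when $B=k$. We do not narrow the asymptotic gap between $\Omega(\log k)$ and $O(k)$, and by Remark 1 a sharper analysis of GnS cannot do so.

Theorem 5 of [2] is phrased as a statement about the particular algorithm CnS. For readers who want that wording too, the Appendix recalls the algorithm and derives the following from Lemma 1.

**Theorem 2** *For unit sized items and integers $B\ge k\ge1$, algorithm CnS with integer parameter $p\ge3$ satisfies*
$$
\mathrm{OPT}\le\max\left\{p^2,\ \frac{p-1}{p-2}\,k\right\}\cdot\mathrm{CnS}+\max\{p^2,k\}.
$$
*Both maxima are $O(k)$ for the choice made in [2], namely $p=\lfloor\sqrt k/2\rfloor$ for $k\ge36$ and $p=5$ otherwise.*

## A Proof of Theorem 2

We follow the outline of [2], with direct counts in place of its three estimates.

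CnS numbers the colors $1,\ldots,q$ in order of first appearance. The $j$-th item of color $i$ is a size item if $p\nmid i$ and $p\mid j$, or if $p\mid i$ and $j\equiv1\pmod p$. Size items are packed as in GnS. The rule of Section 2.1 is applied to the remaining items only, and the items of $G_b$ go to bin $b$. If there are $s$ size items and $m$ full groups, then
$$
\mathrm{CnS}\ge\min\{\lfloor s/B\rfloor,\ m\}.
$$
We bound $\mathrm{OPT}$ in terms of each of these two quantities. If color $i$ has $n_i\ge1$ items, then its number of size items is $s_i=\lfloor n_i/p\rfloor$ when $p\nmid i$, and $s_i=\lceil n_i/p\rceil$ when $p\mid i$.

Every $p$-th color has a size item, so $q\le ps+p-1$. Summing $n_i\le ps_i+p-1$ over all colors gives $n\le ps+(p-1)q\le p^2(s+1)$. Therefore
$$
\mathrm{OPT}\le \frac nB\le p^2\left(\lfloor s/B\rfloor+1\right).\tag{1}
$$

Next, discard the at most $k-1$ colors of $G_{m+1}$, together with all their items. Let $q'$, $n'$ and $s'$ be the numbers of colors, items and size items that remain. Every covered bin needs a remaining item, so $\mathrm{OPT}\le n'$. By Lemma 1, each remaining item is a size item or lies in a full group, so $n'\le s'+km$.

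If $p\nmid i$, then $n_i\ge\max\{1,ps_i\}$ gives $s_i\le\frac{n_i-1}{p-1}$. If $p\mid i$, then $s_i=1+\lfloor\frac{n_i-1}{p}\rfloor\le1+\frac{n_i-1}{p-1}$. Summing over the remaining colors and using $q-q'\le k-1$, we obtain
$$
s'\le\frac{n'-q'}{p-1}+\frac qp\le\frac{n'+k-1}{p-1}.
$$
Substituting this into $n'\le s'+km$ and rearranging gives
$$
\mathrm{OPT}\le n'\le\frac{p-1}{p-2}\,km+\frac{k-1}{p-2}.\tag{2}
$$
The theorem follows from (1) if $\lfloor s/B\rfloor\le m$, and from (2) otherwise. □
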